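# A Square-Root Barrier for Target-Driven Source Selection in the Normal Means Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Total Risk Prior guards against negative transfer by giving each source dataset an inclusion indicator and letting the target data decide. We determine how much this strategy can achieve. Consider $P$ normal means with known variance and $K$ sources, each the size of the target. All but a fixed fraction $\epsilon\le 1/4$ of the sources share the target's parameter exactly. Take $P$ large and $P\le K\le \exp(P^{1/3})$, in units where the target alone has risk $P$.

We prove that a prior which is flat on the source parameters, and draws its pooling weights and target discrepancy independently of them, has worst-case posterior loss at least of order $\sqrt P$. A Total Risk Prior attains this order. The lower bound also covers normalized power priors with flat initial prior and the published specification of the Total Risk Prior. For point estimation, we study a class containing posterior means, penalized fits to the target, and Q-aggregation of fixed pools. Its minimax risk has exact order $\sqrt{P/\log K}$. Finally, letting the indicators depend on the source parameters gives a formal Bayesian model with bounded posterior loss.

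## 1 Introduction

An analyst with one small *target dataset* often has many related *source datasets*, none of them large. Pooling them reduces variance, but a few unsuitable sources can bias the result, which is known as *negative transfer*. The usual defense is to favor those combinations of sources which predict the target well. In this article, we show that this defense has a ceiling. If a small fixed fraction of the sources may be shifted, only about the square root of the dimension many sources can be put to use, although other methods can use far more.

### 1.1 Existing Results and their Limitations

#### 1.1.1 Bayesian Source Selection

Wycoff, Arab and Singh (2025) introduced the *Total Risk Prior* (TRP). It centers the target coefficients at the minimizer of the risk summed over the included sources. The inclusion indicators are independent of the source coefficients a priori, so they are learned only through the fit to the target. Those authors show that if exactly one subset of sources reproduces the target coefficients, a sufficiently heavy-tailed TRP finds it as the samples grow.

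That result fixes the dimension and the number of sources. It gives no estimation rate, and its uniqueness assumption fails when several sources match the target. Normalized power priors (Duan, Ye and Smith, 2006) learn their weights in the same way. Pawel et al. (2023) show that, with beta priors on the weight, they discount even a single perfectly compatible source. We know of no earlier lower bound holding over all priors on the weights.

#### 1.1.2 Frequentist Limits on Adaptation and Robustness

Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) show that no estimator can always adapt to unknown source biases. With sources the size of the target, the latter authors find that adaptation is possible for $K\lesssim\sqrt P$ and impossible for $K\gg P$. Blanchard, Fermanian and Marienwald (2024) pool sources which pass a test of closeness to the target, and their guarantee resolves squared biases down to order $\sqrt P$, up to logarithms.

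When most sources match the target, the problem becomes robust mean estimation (Collier and Dalalyan, 2017). There, simple distance-based outlier removal is known to lose a power of the dimension, while spectral methods do not (Diakonikolas et al., 2016; Lai, Rao and Vempala, 2016). The result closest to ours is that of Tian, Li and Avella Medina (2026). They prove that broad families of regularized multi-task estimators incur a dimension-dependent error under task contamination, and they remove it by filtering. We study a different class, in which an arbitrary joint prior or penalty is placed on the pooling weights, and we obtain matching upper bounds within it.

### 1.2 Our Contributions

For sources the size of the target, fixed $\epsilon$, large $P$ and $P\le K\le\exp(P^{1/3})$, our results read as follows.

| Procedure | Worst-case criterion | Order |
|---|---|---|
| Target data alone | risk | $P$ |
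| Best *blind* prior (Section 2) | posterior loss | $\sqrt P$ |
| Best *validated* estimator (Section 3) | risk | $\sqrt{P/\log K}$ |
| Prior of Section 4 | both | at most $1$ |

The lower bounds need no elaborate contamination: a random set of sources receives one common shift in a random direction. They hold however the prior or penalty is tuned to $P$, $K$ and $\epsilon$. They also show that validated estimators lose the oracle rate $P/K$ once $K\gg\sqrt{P\log K}$, whereas the prior of Section 4 keeps it up to $K=P$.

### 1.3 Problem Setting and Notation

Consider Gaussian linear regressions with known error variance $\sigma^2$ and orthogonal designs, $X_0^\top X_0=N_0I$ and $X_k^\top X_k=nI$ for $1\le k\le K$. Choose units in which $\sigma^2/N_0=1$, and put $s=N_0/n$. The least squares estimates are sufficient, and we write them as

$$
y_0=\beta_0+\xi_0,\qquad y_k=\beta_k+\sqrt s\,\xi_k,\qquad \xi_0,\dots,\xi_K\overset{iid}{\sim}N(0,I_P).
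$$

Let $Y=[y_1\cdots y_K]$ and $y=(y_0,Y)$. The risk of one unbiased source is

$$
d:=sP .
$$

Call source $k$ *good* if $\beta_k=\beta_0$. Let $\Theta$ be the set of parameters for which at most $\epsilon K$ sources are not good. **Throughout, $0<\epsilon\le 1/4$, $K\ge1/\epsilon$ and $s\le 1$.**

For an estimator $\hat\beta$, and for a posterior draw $\theta$ of the target coefficients, define the worst-case *risk* and *posterior loss*

$$
R=\sup_\Theta \mathbb E\|\hat\beta-\beta_0\|^2,\qquad L=\sup_\Theta \mathbb E\big\langle\|\theta-\beta_0\|^2\big\rangle .
$$

Angle brackets denote posterior averages. For a Bayesian procedure $R$ refers to the posterior mean, so $R\le L$. Even when all sources are known to be good, the classical normal means minimax bound gives

$$
R\ge \frac{d}{K+s}. \tag{1}
$$

We write $\Delta$ for the probability simplex in $\mathbb R^K$. For nonzero $\eta\in\{0,1\}^K$, the averages over the included sources are $\bar\beta_\eta$ and $\bar y_\eta$. The letters $c,C$ denote positive absolute constants which may change between occurrences.

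## 2 Posterior Loss under Blind Priors

### 2.1 Model Specification

A prior is **blind** if it is flat on $\beta_1,\dots,\beta_K$ and sets

$$
\beta_0=\sum_{k=1}^K a_k\beta_k+z,\qquad (a,z)\sim\Pi\ \text{ on }\Delta\times\mathbb R^P,
$$

with $(a,z)$ independent of the source coefficients. The weights $a$ and the discrepancy $z$ may depend on each other arbitrarily.

Given the source data, the $\beta_k$ are independent $N(y_k,sI)$. The target coefficients are therefore distributed as $\theta=Ya+w$, where $w=z+\sqrt s\|a\|g$ and $g$ is an independent standard normal vector. If $\Lambda$ is the law of $(a,w)$, the posterior is

$$
Q(da,dw)\propto \exp\!\big(-\tfrac12\|y_0-Ya-w\|^2\big)\,\Lambda(da,dw). \tag{2}
$$

We allow improper priors, requiring only that

$$
0<\int e^{-t\|w\|^2}d\Lambda<\infty\quad\text{for all }t>0. \tag{3}
$$

Two families are of special interest.

- **Total Risk Priors.** In our setting the unregularized transfer operator returns $\bar\beta_\eta$. A TRP with this operator and a flat source prior is thus blind. This holds for every prior on nonzero $\eta$ and every discrepancy distribution, including Gaussian, Laplace and horseshoe scale mixtures.
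- **Normalized power priors.** With flat initial prior and nonzero powers $\delta\in[0,1]^K$, the prior given the sources is $N(Ya,\,sI/\sum_k\delta_k)$, where $a=\delta/\sum_k\delta_k$. Since $1/\sum_k\delta_k\ge\|a\|^2$, the excess variance can be assigned to $z$. Every prior on $\delta$ therefore gives the posterior of a blind prior.

### 2.2 A Trade-off between Bias and Posterior Spread

Heuristically, pooling $j$ sources leaves posterior variance $d/j$. A subset of that size avoids randomly placed shifted sources with prior probability about $e^{-\epsilon j}$. The target likelihood penalizes a squared bias $D$ only by about $e^{-D/2}$, so biases with $D\ll\epsilon j$ survive. The next theorem shows that no choice of $\Pi$ escapes this trade-off.

**Theorem 1.** *Every blind prior satisfies*

$$
(1+R)(1+L)\ge c\,\epsilon^4 d .
$$

*Consequently, $1+L\ge c\,\epsilon^2\sqrt d$ and $1+R\ge c\,\epsilon^{8/3}(s^2P)^{1/3}$, however large $K$ is.*

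*Proof.* See Appendix C.

The model that Wycoff et al. (2025) fit to data is not itself blind. It has a Gaussian source prior with precision parameter $\lambda_p^2$, a ridge penalty $\tau$ in the transfer operator, a Laplace discrepancy with rate parameter $\lambda_t$, and Beta-Bernoulli indicators. Each of $\lambda_p,\tau,\lambda_t$ is Half-Cauchy. These additions do not help in the worst case.

**Proposition 1.** *For that model with $\sigma^2$ known, there is a blind prior whose $R$ and $L$ are both no larger. Hence the lower bounds of Theorems 1 and 3 apply to it.*

*Proof.* See Appendix E.

### 2.3 Attaining the Bound

Let $M=\min(K,\lceil\sqrt d\,\rceil)$ and $j=\lceil M/2\rceil$. Arrange the sources on a circle, and let $\mathcal F$ consist of the subsets of size $j$ which lie within $M$ consecutive sources.

**Theorem 2.** *The blind TRP with $\eta$ uniform on $\mathcal F$ and independent $z\sim N(0,sI/j)$ has*

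$$
L\le C\Big(\frac dK+\sqrt d+\log K\Big).
$$

*Proof.* See Appendix F.1.

Combine this with (1) and Theorem 1. For fixed $\epsilon$, large $d$ and $K\le e^{\sqrt d}$, the smallest posterior loss of a blind prior has order $d/K+\sqrt d$. In the original units this is

$$
\sigma^2\Big(\frac{P}{Kn}+\sqrt{\frac{P}{nN_0}}\Big).
$$

Sources beyond the first $\sqrt{PN_0/n}$ therefore bring no improvement in order.

## 3 Point Estimation by Validation on the Target

A diffuse posterior can still have an accurate mean, and optimization might do better than averaging. We now treat both possibilities together.

### 3.1 Validated Estimators

An estimator is **validated** if it has one of two forms.

1. *Averaging.* It is the mean of $Ya+w$ under (2), for any $\Lambda$ satisfying (3). This includes two-stage priors which ignore the uncertainty in the sources.
2. *Optimizing.* It equals $\int(Ya+w)\,q(da)$, where the distribution $q$ on $\Delta$ and the vector $w$ minimize
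$$
\tfrac12\int\|y_0-Ya-w\|^2\,q(da)+\operatorname{pen}(q,w). \tag{4}
$$
Here $\operatorname{pen}$ is any data-independent function with values in $[0,\infty]$ that is not identically infinite. We assume that a minimizer exists and is chosen measurably.

Restricting $q$ to point masses gives every penalized choice of a subset or of mixture weights by target fit. One example is the joint MAP of the TRP over its coefficients and nonzero indicators, with $\tau=\lambda_p=0$ and $\lambda_t$ fixed.

Restricting $q$ to uniform distributions on $j$ vertices gives the average of the $j$ sources nearest the target. For a fixed list of pools $a^{(i)}$, restricting it to distributions

$$
\tfrac12\sum_i\pi_i\delta_{a^{(i)}}+\tfrac12\delta_{\sum_i\pi_ia^{(i)}}
$$

gives Q-aggregation (Dai, Rigollet and Zhang, 2012).

### 3.2 The Minimax Risk of the Class

**Theorem 3.** *If $\log K\le d^{1/3}$, every validated estimator has*

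$$
R\ge c\,\epsilon^4\sqrt{d/\log K}.
$$

*Proof.* A validated estimator is $y_0$ plus the gradient of a potential. Gaussian integration by parts shows that removing the shifted sources requires this potential to be sensitive to which sources are shifted. Criteria (2) and (4) cannot supply that sensitivity. Appendix D gives the details.

The logarithm is correct, as a tempered form of exponential weighting (Leung and Barron, 2006) shows.

**Theorem 4.** *Suppose $K\ge P$ and $\log K\le d^{1/3}$, and let $T=4\sqrt{d/\log K}$. Then*

$$
\hat\beta=\frac{\sum_{k=1}^K y_k\,e^{-\|y_k-y_0\|^2/(2T)}}{\sum_{k=1}^K e^{-\|y_k-y_0\|^2/(2T)}}
$$

*is validated and has $R\le C\sqrt{d/\log K}$.*

*Proof.* See Appendix F.2.

## 4 Removing the Barrier

Under a blind prior, agreement among the sources says nothing about the indicators until the target is seen. We can change this while keeping a data-free joint prior.

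Among subsets of size $\lceil3K/4\rceil$, let $\eta^\star(\beta_1,\dots,\beta_K)$ minimize the largest eigenvalue of the scatter matrix

$$
\sum_{k:\eta_k=1}(\beta_k-\bar\beta_\eta)(\beta_k-\bar\beta_\eta)^\top ,
$$

breaking ties in a fixed order. This criterion comes from robust mean estimation (Diakonikolas et al., 2016; Steinhardt, Charikar and Valiant, 2018). Following the idea behind the TRP, we apply it to parameters in place of data.

**Theorem 5.** *The prior which is flat on the sources and has $\beta_0\mid\beta_1,\dots,\beta_K\sim N(\bar\beta_{\eta^\star},\,sI/K)$ satisfies*

$$
L\le C\,(d/K+s).
$$

*Proof.* See Appendix F.3.

For $K\le P$ this matches (1). For $K\ge P$, fixed $\epsilon$ and large $d$, it improves on the posterior loss of every blind prior by a factor of order at least $\sqrt{P/s}$.

## 5 Discussion

### 5.1 Summary

Under a fixed fraction of contamination, and in the stated ranges of $K$, we found the optimal order of posterior loss for blind priors and of risk for validated estimators. Both can exceed what is attainable by a power of the dimension. Changing the hyperpriors of a blind prior cannot close the gap, but letting the indicators depend on the source parameters does.

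### 5.2 Limitations

We assume orthogonal designs, known variance and equally sized sources no smaller than the target. Our constants and powers of $\epsilon$ are not optimized, so the bounds give no numerical verdict on any particular application.

The lower bounds do not cover priors which cluster the sources. Nor do they cover procedures which construct their candidate pools from the data, such as the full Trans-Lasso of Li, Cai and Li (2022). We give no efficient sampler for the prior of Section 4.

### 5.3 Future Work

For fixed $\epsilon$ and $K$ in the range of Theorem 4, the best risk of a blind posterior *mean* lies between the orders $\sqrt{d/\log K}$ and $\sqrt d$. We have not closed this logarithmic gap. A tractable prior with the guarantee of Theorem 5 under unequal designs would also be valuable.

## A Outline of Appendices

Appendix B collects the properties of validated estimators that we need. Appendices C and D prove the two lower bounds, and Appendix E transfers them to the published TRP. Appendix F proves the three upper bounds.

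Both lower bounds use the following random element of $\Theta$. Put $\alpha=\lfloor\epsilon K\rfloor/K\in[\epsilon/2,\epsilon]$. Draw $b$ uniformly from the binary vectors of length $K$ with $\alpha K$ ones, and set

$$
\beta_0=0,\qquad \beta_k=b_kv. \tag{5}
$$

The vector $v$ is specified in each proof. The variables $b$, $v$ and $\xi=(\xi_0,\dots,\xi_K)$ are independent. Bounds involving $R$ and $L$ hold conditionally on $(b,v)$.

## B Basic Computations with the Potential

Write $\theta=Ya+w$ and $u=y_0-\theta$. For an optimizing estimator, let $\langle\cdot\rangle$ denote the average under the minimizing $q$, with $w$ at its minimizing value. In both cases $\hat\beta=\langle\theta\rangle$.

Define the *potential* $\Phi(y)$ to be $\log\int e^{-\|u\|^2/2}d\Lambda$ for an averaging estimator, and minus the minimum of (4) for an optimizing one. Let $\nabla_k$ denote the gradient in $y_k$.

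**Lemma 1.**

1. *$\Phi$ is locally Lipschitz, and $\Phi$ and its gradient grow at most polynomially.*
2. *Almost everywhere, $\hat\beta-y_0=\nabla_0\Phi=-\sum_{k=1}^K\nabla_k\Phi$.*
3. *Fix $v$ and put $h_k=\langle a_k(|u^\top v|+\|v\|^2/2)\rangle$, evaluated at $y$. If $y'$ results from adding $v$ to source $y_k$ and subtracting it from another source $y_l$, then $\Phi(y')\ge\Phi(y)-h_k-h_l$.*

*Proof.* We have $\|y_0-Ya\|^2\le2\|y\|^2$, so $\|y\|^2-\|u\|^2/2$ is convex in $y$ for each $(a,w)$. Convexity is preserved by averages, suprema and logarithms of integrals of exponentials. Thus $\Phi+\|y\|^2$ is convex.

Also $|\Phi|=O(1+\|y\|^2)$. In the averaging case this follows from (3) and

$$
\tfrac12\|w\|^2-2\|y\|^2\le\|u\|^2\le2\|w\|^2+4\|y\|^2 .
$$

In the optimizing case, $\Phi\le0$, and any pair with finite penalty gives the lower bound. A convex function of quadratic growth is locally Lipschitz with gradient of linear growth. This proves the first claim.

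Next, $\nabla_0\Phi=-\langle u\rangle$. For averaging, differentiate under the integral; this is the formula of Brown (1971). For optimizing, hold the minimizer at $y$ fixed. The negative of (4) is then a smooth function lying below $\Phi$ and touching it at $y$, so their gradients agree if $\Phi$ is differentiable there. Because $\sum_k a_k=1$, a common translation of all the data leaves $\Phi$ unchanged. This completes the second claim.

Passing from $y$ to $y'$ changes $-\|u\|^2/2$ by

$$
(a_k-a_l)u^\top v-\tfrac12(a_k-a_l)^2\|v\|^2\ \ge\ -(a_k+a_l)\big(|u^\top v|+\tfrac12\|v\|^2\big).
$$

Apply Jensen's inequality in the averaging case, and reuse the minimizer at $y$ in the optimizing case. ∎

The first claim justifies Gaussian integration by parts (Stein, 1981) applied to $\Phi$ below.

**Lemma 2.** *For an averaging estimator, any parameter in $\Theta$ and any fixed unit vector $e$,*

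$$
\mathbb E\big\langle (e^\top(\theta-\hat\beta))^2\big\rangle\le\sqrt R,\qquad \mathbb E\big\langle\|\theta-\hat\beta\|^2\big\rangle\le\sqrt{PR}.
$$

*Proof.* The Jacobian of $\hat\beta$ in $y_0$ is the posterior covariance of $\theta$. It grows at most polynomially, since Jensen's inequality gives

$$
\tfrac14\langle\|u\|^2\rangle\le\log\int e^{-\|u\|^2/4}d\Lambda-\Phi=O(1+\|y\|^2).
$$

Integration by parts shows that the two quantities in the lemma equal $\mathbb E[(e^\top\xi_0)\,e^\top(\hat\beta-\beta_0)]$ and $\mathbb E[\xi_0^\top(\hat\beta-\beta_0)]$. Apply the Cauchy–Schwarz inequality. ∎

## C Proof of Theorem 1

We bound the information that one posterior draw carries about the contamination, in the spirit of Xu and Raginsky (2017), and then apply a Fano-type inequality.

Assume $L<\infty$. (If $L=\infty$, Lemma 2 gives $R=\infty$ too.) In (5), take $v=\sqrt D\,e$, with $e$ uniform on the unit sphere and

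$$
D=192(1+R)/\alpha^2 .
$$

Let $\mathbb Q$ be the joint law of $(b,e,\xi,a,w)$ when $(a,w)$ is drawn from the posterior $Q$. Let $\mathbb Q^0$ be their joint law when $(a,w)$ is instead drawn from the posterior $Q^0$ computed from the same noise with $v=0$. Under $\mathbb Q^0$, the pair $(b,e)$ is independent of $(\xi,a,w)$. Under both laws, write

$$
m=a^\top b\in[0,1],\qquad \theta^0=\sqrt s\sum_ka_k\xi_k+w,\qquad \theta=\theta^0+mv .
$$

**Step 1: the two laws are close.** The density $dQ/dQ^0$ is proportional to $e^H$, where

$$
H=m\,v^\top(\xi_0-\theta^0)-\tfrac12m^2D=m\,v^\top(\xi_0-\theta)+\tfrac12m^2D .
$$

By Jensen's inequality, $\mathrm{KL}(\mathbb Q\|\mathbb Q^0)\le\mathbb E_{\mathbb Q}H-\mathbb E_{\mathbb Q^0}H$. The first expression for $H$ and independence give $\mathbb E_{\mathbb Q^0}H\ge-D/2$. Lemma 2 gives

$$
\mathbb E_{\mathbb Q}(e^\top\theta)^2\le R+\sqrt R\le2(1+R). \tag{6}
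$$

Using the second expression for $H$ under $\mathbb Q$, we obtain

$$
\mathrm{KL}(\mathbb Q\|\mathbb Q^0)\le D+\sqrt D\,\big(1+\sqrt{2(1+R)}\big)\le2D. \tag{7}
$$

**Step 2: an event that is likely under $\mathbb Q$.** Given $(a,z)$ and all the data, $\theta$ is normal with covariance

$$
\frac{s\|a\|^2}{1+s\|a\|^2}\,I\succeq\tfrac12s\|a\|^2I .
$$

Hence $\mathbb E_{\mathbb Q}\|a\|^2\le2L/d$. Define

$$
\mathcal E=\Big\{(e^\top\theta)^2\le12(1+R),\quad \|\theta\|^2\le6(1+L),\quad \|a\|^2\le 12(1+L)/d\Big\}.
$$

By (6) and Markov's inequality, each condition fails with probability at most $1/6$. Thus $\mathbb Q(\mathcal E)\ge1/2$.

**Step 3: the event is unlikely under $\mathbb Q^0$.** Condition on $(\xi,a,w)$. Then $m$ is the sum of $\alpha K$ draws without replacement from $a_1,\dots,a_K$. The expectation of a continuous convex function of such a sum is at most its value for draws with replacement (Hoeffding, 1963, Theorem 4). Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get, for $t>0$,

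$$
\mathbb E e^{-tm}\le\Big(\frac1K\sum_ke^{-ta_k}\Big)^{\alpha K}\le\exp\big(-\alpha t+\tfrac12\alpha t^2\|a\|^2\big).
$$

Taking $t=1/(2\|a\|^2)$ gives $\Pr(m\le\alpha/2)\le e^{-\alpha/(8\|a\|^2)}$. Therefore

$$
\mathbb Q^0(\mathcal E,\ m\le\alpha/2)\le\exp\Big(-\frac{\alpha d}{96(1+L)}\Big).
$$

On the rest of $\mathcal E$ we have $m\sqrt D>2\sqrt{12(1+R)}$. It follows that

$$
e^\top\theta^0\le-\sqrt{12},\qquad \|\theta^0\|^2\le12(1+L)+2D\le396(1+L)/\alpha^2 .
$$

A coordinate of a uniform unit vector is at least $t\ge0$ with probability at most $e^{-Pt^2/2}$ (Ball, 1997, Lemma 2.2). As $e$ is independent of $\theta^0$,

$$
\mathbb Q^0(\mathcal E,\ m>\alpha/2)\le\exp\Big(-\frac{\alpha^2P}{66(1+L)}\Big).
$$

Since $d\le P$, the two bounds together give $\mathbb Q^0(\mathcal E)\le2\exp\big(-\alpha^2d/(96(1+L))\big)$.

**Step 4: conclusion.** The data processing inequality gives

$$
\mathrm{KL}(\mathbb Q\|\mathbb Q^0)\ge\mathbb Q(\mathcal E)\log\frac1{\mathbb Q^0(\mathcal E)}-\log2 .
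$$

With (7), this yields

$$
\frac{\alpha^2d}{96(1+L)}\le4D+3\log2\le5D=\frac{960(1+R)}{\alpha^2},
$$

which is the product bound. The bound on $L$ follows from $R\le L$.

For the bound on $R$, we may assume $1+R\le P$. Lemma 2 then gives $1+L\le1+R+\sqrt{PR}\le2\sqrt{P(1+R)}$. Hence $(1+R)^{3/2}\ge c\,\epsilon^4s\sqrt P$. ∎

## D Proof of Theorem 3

Put $\rho=\sqrt{d/\log K}$. Since $K\ge4$ and $\log K\le d^{1/3}$,

$$
1\le\log K\le\rho\le P. \tag{8}
$$

We may assume $R\le\rho$. In (5), take $v\sim N(0,DI/P)$, with $D\le\rho$ to be chosen.

**Step 1: an exact identity.** Integrate $\mathbb E[(v^\top\xi_0)\Phi]$ by parts in two ways, once in $\xi_0$ and once in $v$. By Lemma 1 and $\mathbb E[v^\top\xi_0]=0$, the results are the two sides of

$$
\mathbb E[v^\top\hat\beta]=\frac DP\sum_{k=1}^K\mathbb E\big[b_k\,\xi_0^\top\nabla_k\Phi\big].
$$

Split $b_k=\alpha+(b_k-\alpha)$. For the first part, Lemma 1 gives

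$$
\sum_{k=1}^K\mathbb E[\xi_0^\top\nabla_k\Phi]=P-\mathbb E[\xi_0^\top\hat\beta].
$$

For the second, integrate by parts in $\xi_k$. We arrive at

$$
\frac PD\,\mathbb E[v^\top\hat\beta]+\alpha\,\mathbb E[\xi_0^\top\hat\beta]=\alpha P+\frac J{\sqrt s},\qquad J:=\sum_{k=1}^K\mathbb E\big[(b_k-\alpha)(\xi_0^\top\xi_k)\Phi\big]. \tag{9}
$$

By Cauchy–Schwarz, the left side is at most $P\sqrt{R/D}+\sqrt{PR}\le2P\sqrt{R/D}$.

**Step 2: exchanging labels.** Fix $(v,\xi)$ and regard $\Phi$ and $h_k$ as functions of $b$. Let $b^{kl}$ be $b$ with entries $k$ and $l$ exchanged, which has the same law as $b$. Since $b_k-\alpha=K^{-1}\sum_l(b_k-b_l)$,

$$
\mathbb E_b[(b_k-\alpha)\Phi]=\frac1{2K}\sum_l\mathbb E_b\big[(b_k-b_l)\big(\Phi(b)-\Phi(b^{kl})\big)\big].
$$

If $b_k\ne b_l$, the exchange adds $v$ to one source and subtracts it from the other. Applying the third part of Lemma 1 in both directions gives

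$$
|\Phi(b)-\Phi(b^{kl})|\le(h_k+h_l)(b)+(h_k+h_l)(b^{kl}).
$$

Set $W=\sum_kh_k=\langle|u^\top v|\rangle+\|v\|^2/2$. Then

$$
\sum_k\big|\mathbb E_b[(b_k-\alpha)\Phi]\big|\le\frac1K\sum_{k,l}\mathbb E_b(h_k+h_l)=2\,\mathbb E_bW .
$$

The largest of $K$ squared standard normals has mean at most $C\log K$. Conditioning on $\xi_0$ and using Cauchy–Schwarz, we conclude that

$$
|J|\le2\,\mathbb E\Big[W\max_k|\xi_0^\top\xi_k|\Big]\le C\sqrt{P\log K}\,\sqrt{\mathbb EW^2}. \tag{10}
$$

**Step 3: bounding $W$.** Let $S=\langle(v^\top(\theta-\hat\beta))^2\rangle$. Because $u=\xi_0-\theta$,

$$
W\le|v^\top\xi_0|+|v^\top\hat\beta|+\sqrt S+\tfrac12\|v\|^2 .
$$

Here $\mathbb E(v^\top\xi_0)^2=D$, $\mathbb E(v^\top\hat\beta)^2\le DR$ and $\mathbb E\|v\|^4\le3D^2$.

For an averaging estimator, Lemma 2 gives $\mathbb ES\le D\sqrt R$. For an optimizing estimator, $\theta-\hat\beta=Y(a-\langle a\rangle)$, so

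$$
\sqrt S\le\max_{k\ge1}v^\top y_k-\min_{k\ge1}v^\top y_k\le\|v\|^2+2\max_{k\ge1}|v^\top\xi_k| .
$$

In that case $\mathbb ES\le C(D^2+D\log K)$. Each of $1$, $D$, $R$ and $\log K$ is at most $\rho$, so in both cases $\mathbb EW^2\le CD\rho$.

**Step 4: conclusion.** Insert these bounds into (9), divide by $P$, and use $\sqrt{P\log K/s}=P/\rho$. For an absolute constant $C_0\ge1$,

$$
\alpha\le2\sqrt{R/D}+C_0\sqrt{D/\rho}.
$$

Choose $D=\alpha^2\rho/(4C_0^2)$. Then $R\ge\alpha^2D/16=\alpha^4\rho/(64C_0^2)$. ∎

## E Reduction for the Published Specification

We prove Proposition 1 by translating all parameters far from the origin. Fix data $y$ and a unit vector $e$. Consider the posterior given $(y_0+te,\dots,y_K+te)$ as $t\to\infty$, with everything else fixed.

**The source prior becomes flat.** Put $\kappa=\lambda_p^2/(n+\lambda_p^2)$. Given $\kappa$ and the source data, the $\beta_k$ are independent $N\big((1-\kappa)(y_k+te),(1-\kappa)sI\big)$. The source likelihood of $\kappa$ is proportional to

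$$
\kappa^{KP/2}\exp\Big(-\frac{\kappa}{2s}\sum_{k\ge1}\|y_k+te\|^2\Big).
$$

Its prior integral over $[t^{-2},2t^{-2}]$ is at least a constant times $t^{-KP-1}$. Its integral over $\kappa>t^{-3/2}$ is exponentially small in $\sqrt t$. Hence $\kappa\le t^{-3/2}$ except with conditional probability $o(1/t)$.

Fix $\eta$ with $j\ge1$ included sources. Given the source data, $\bar\beta_\eta=te+A_t$, where

$$
A_t=(1-\kappa)\bar y_\eta-\kappa te+\sqrt{(1-\kappa)s/j}\;g,\qquad g\sim N(0,I).
$$

Thus $A_t$ converges in law to $\bar y_\eta+\sqrt{s/j}\,g$, and $\Pr(\|A_t\|>t/2)=o(1/t)$.

**The ridge penalty becomes a discrepancy.** The transfer operator returns $(1-\gamma)\bar\beta_\eta$, where $\gamma=\tau/(nj+\tau)$. The density of $\gamma$,

$$
p_j(\gamma)=\frac2\pi\,\frac{nj}{(1-\gamma)^2+(nj\gamma)^2},
$$

is bounded and continuous on $[0,1]$. With $r=\gamma t$,

$$
\beta_0-te=A_t+z-r(e+A_t/t).
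$$

Let $f(x)$ be a polynomial times $e^{-\|y_0-x\|^2/2}$. Conditionally on the sources and $\eta$,

$$
t\,\mathbb Ef(\beta_0-te)=\mathbb E\int_0^tp_j(r/t)\,f\big(A_t+z-r(e+A_t/t)\big)\,dr .
$$

When $\|A_t\|\le t/2$, the argument of $f$ moves along a line at speed at least $1/2$, so the inner integral is uniformly bounded. Otherwise it is $O(t)$, and that event contributes $o(1)$. The inner integral also converges uniformly on compact sets of values of $(A_t,z)$. Therefore

$$
t\,\mathbb Ef(\beta_0-te)\longrightarrow\frac{2nj}\pi\,\mathbb E\int_0^\infty f\big(\bar y_\eta+\sqrt{s/j}\,g+z-re\big)\,dr .
$$

If $\eta=0$, then $\beta_0=z$. The Half-Cauchy mixture of Laplace densities is $O(\|z\|_1^{-P-1})$ at infinity, so $t\,\mathbb Ef(z-te)\to0$.

**Conclusion.** Sum over $\eta$ and take ratios. The first two posterior moments of $\beta_0-te$ converge to those given $y$ under a blind prior. Its $\Pi$ is the image of the measure $j\Pr(\eta)\Pr(dz)\,dr$, on $\eta\ne0$ and $r>0$, under the map $(\eta,z,r)\mapsto(\eta/j,\ z-re)$. Integrating over $r$ first verifies (3).

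The set $\Theta$ is invariant under common translations. Fatou's lemma therefore bounds the risk and posterior loss of this blind prior, at each point of $\Theta$, by the $R$ and $L$ of the published model. ∎

## F Proofs of the Upper Bounds

All three procedures are translation equivariant, so we fix a parameter in $\Theta$ with $\beta_0=0$. We use the standard entropy bound for exponential weights: if $p_i\propto e^{-x_i/\lambda}$ on $N$ indices, then

$$
\sum_ip_ix_i\le\min_ix_i+\lambda\log N. \tag{11}
$$

### F.1 Proof of Theorem 2

By averaging around the circle, some run of $M$ consecutive sources contains at least $3M/4$ good ones. Hence some $\eta_0\in\mathcal F$ includes only good sources. Put $\ell=\log|\mathcal F|\le\log K+M$ and $\omega=2s/j\le2$.

Given the sources and $\eta$, the target prior is $N(\bar y_\eta,\omega I)$. The posterior weight of $\eta$ is thus proportional to $\exp\big(-\|\xi_0-\bar y_\eta\|^2/(2+2\omega)\big)$. By (11),

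$$
\mathbb E\big\langle\|\bar y_\eta\|^2-2\xi_0^\top\bar y_\eta\big\rangle\le\mathbb E\big[\|\bar y_{\eta_0}\|^2-2\xi_0^\top\bar y_{\eta_0}\big]+6\ell=d/j+6\ell .
$$

Each variable $\exp(\xi_0^\top\bar y_\eta/2-\|\bar y_\eta\|^2/8)$ has mean one. Jensen's inequality then gives

$$
\mathbb E\max_{\eta\in\mathcal F}\big(2\xi_0^\top\bar y_\eta-\tfrac12\|\bar y_\eta\|^2\big)\le4\ell .
$$

Adding the two displays, $\mathbb E\langle\|\bar y_\eta\|^2\rangle\le2d/j+20\ell$.

Given $\eta$, the posterior is normal with mean $(\bar y_\eta+\omega\xi_0)/(1+\omega)$ and covariance $\omega I/(1+\omega)$. By convexity its second moment is at most $\|\bar y_\eta\|^2+\omega\|\xi_0\|^2+\omega P$. Therefore $L\le6d/j+20\ell$, and the choice of $M$ gives the claim. ∎

### F.2 Proof of Theorem 4

In (4), force $w=0$, restrict $q$ to the vertices of $\Delta$, and let the penalty be $T$ times the Kullback–Leibler divergence from the uniform distribution. The minimizer gives the stated estimator, which is therefore validated.

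Recall (8), so that $T=4\rho\ge4$. Let $\mathbb E'$ denote expectation given $\xi_0$, and let $\Omega=\{\|\xi_0\|^2\le2P\}$. For $r=1,2$ put

$$
T_r=T+rs,\qquad F_{k,r}=\exp\Big(-\frac{\|\beta_k\|^2-2\beta_k^\top\xi_0}{T_r}\Big).
$$

Since $T_r\ge4$, we have $\mathbb EF_{k,r}\le e^{-\|\beta_k\|^2/(2T_r)}$. In particular,

$$
\mathbb EF_{k,r}\le1,\qquad \|\beta_k\|^2\,\mathbb EF_{k,r}\le2T. \tag{12}
$$

**Moments of the weights.** Completing the square gives

$$
\mathbb E'e^{-r\|y_k-y_0\|^2/(2T)}=(T/T_r)^{P/2}\,e^{-r\|\beta_k-\xi_0\|^2/(2T_r)} .
$$

Reweighting the conditional law of $y_k$ by this exponential produces $N\big((T\beta_k+rs\xi_0)/T_r,\ sTI/T_r\big)$. On $\Omega$, its mean has squared norm at most $2\|\beta_k\|^2+\log K$, and its covariance has trace at most $d$.

Let $V_k$ be $e^{-\|y_k-y_0\|^2/(2T)}$ divided by the conditional mean of that quantity for a good source. Then $(\mathbb E'V_k)^2=F_{k,1}$, and on $\Omega$,

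$$
\mathbb E'V_k^2=F_{k,2}\Big(1+\frac{s^2}{TT_2}\Big)^{P/2}\exp\Big(\frac{s\|\xi_0\|^2}{T_1T_2}\Big)\le F_{k,2}\,e^{3d/T^2}\le K^{1/4}F_{k,2}.
$$

**The numerator.** Write $\hat\beta=U/Z$, with $U=K^{-1}\sum_kV_ky_k$ and $Z=K^{-1}\sum_kV_k$. The summands are conditionally independent. Bounding the squared mean and the variance separately, on $\Omega$ we have

$$
\mathbb E'\|U\|^2\le\frac1K\sum_kF_{k,1}\big(2\|\beta_k\|^2+\log K\big)+\frac1{K^{7/4}}\sum_kF_{k,2}\big(2\|\beta_k\|^2+\log K+d\big).
$$

By (12),

$$
\mathbb E\big[\|U\|^2\mathbf 1_\Omega\big]\le8T+2\log K+dK^{-3/4}\le C\rho .
$$

The last step uses $d\le K$ and $\log K\le\sqrt K$. The event $\Omega\cap\{Z\ge3/8\}$ therefore contributes at most $C\rho$ to the risk.

**The exceptional event.** Consider $N$ independent nonnegative variables with mean one and second moment at most $A$. Chernoff's method with $e^{-x}\le1-x+x^2/2$ shows that their average is below $1/2$ with probability at most $e^{-N/(8A)}$. Applied to the good sources, this gives

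$$
\Pr(\Omega,\ Z<3/8)\le e^{-3K^{3/4}/32}.
$$

Also $\Pr(\Omega^c)\le e^{-P/8}$. As $K\ge P$, the exceptional event has probability at most $2e^{-cP^{3/4}}$.

For any good source $k$, convexity and (11) give

$$
\|\hat\beta\|^2\le2\|\xi_0\|^2+2\|y_k-y_0\|^2+4T\log K .
$$

The right side has second moment at most $CP^2$. By Cauchy–Schwarz, the exceptional event contributes at most $CPe^{-cP^{3/4}}\le C$. ∎

### F.3 Proof of Theorem 5

Let $\mu$ be the prior of the target coefficients given the source data. A draw from $\mu$ is $\theta=\bar\beta'_{\eta^\star}+z$, where the $\beta_k'\sim N(y_k,sI)$ are independent, $\eta^\star$ is computed from them, and $z\sim N(0,sI/K)$. Jointly over the source data and this draw, $\beta'_k=\beta_k+\sqrt{2s}\,G_k$. Here $G_1,\dots,G_K$ are the columns of a standard Gaussian matrix $G$.

**Before the target is seen.** Some subset of size $\lceil3K/4\rceil$ contains only good sources. Its scatter matrix has norm at most $2s\|G\|_{\rm op}^2$, so the same holds for $\eta^\star$. The subset $\eta^\star$ contains a set $A$ of at least $K/2$ good sources. For every unit vector $e$,

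$$
\sqrt{|A|}\,|e^\top\bar\beta'_{\eta^\star}|\le\Big(\sum_{k\in A}\big(e^\top(\bar\beta'_{\eta^\star}-\beta_k')\big)^2\Big)^{1/2}+\Big(\sum_{k\in A}(e^\top\beta_k')^2\Big)^{1/2}\le2\sqrt{2s}\,\|G\|_{\rm op}.
$$

Hence $\|\theta\|^2\le32s\|G\|_{\rm op}^2/K+2\|z\|^2$.

By Davidson and Szarek (2001), $\Pr(\|G\|_{\rm op}>\sqrt P+\sqrt K+t)\le e^{-t^2/2}$ for $t\ge0$. With $r=d/K+s$, it follows that $\|\theta\|^2$ is stochastically dominated by $96r+96(s/K)\chi^2_{P+2}$. Since $\log\mathbb Ee^{x\chi_m^2}\le2xm$ for $0\le x\le1/4$, the choice $\lambda=1/100$ gives

$$
\log\mathbb E\int e^{\lambda\|\theta\|^2}d\mu\le288\lambda r,\qquad \mathbb E\int\|\theta\|^2d\mu\le288r .
$$

**After the target is seen.** We use a standard change of measure (see Zhang, 2006). The posterior is proportional to $e^H\mu$, with $H=\xi_0^\top\theta-\|\theta\|^2/2$. Jensen's inequality, used twice, gives

$$
\lambda\langle\|\theta\|^2\rangle\le\log\int e^{\lambda\|\theta\|^2+H}d\mu-\int H\,d\mu .
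$$

The measure $\mu$ is independent of $\xi_0$. For fixed $\theta$, we have $\mathbb Ee^H=1$ and $\mathbb EH=-\|\theta\|^2/2$. Taking expectations and applying Jensen's inequality once more,

$$
\lambda\,\mathbb E\langle\|\theta\|^2\rangle\le288\lambda r+144r .
$$

Thus $L\le Cr$. ∎
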